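# A Short Proof of the Polyhedral Characterization of Inverse-Feasible Objectives for Mixed-Integer Programs with Nonnegative Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

An objective is inverse-feasible for a given solution of a mixed-integer program (MIP) if it makes that solution optimal. For MIPs with nonnegative integer constraint matrices and a nonnegative right-hand side, Lamperski and Schaefer described the inverse-feasible objectives as the projection of an explicit polyhedron. We prove their theorem, under their assumptions, from one inequality and Farkas' lemma. The proof uses neither the MIP value function nor the superadditive dual of the MIP.

**Keywords:** Inverse optimization, Mixed-integer programming, Farkas' lemma, Extended formulations.

## 1. Introduction

In inverse mixed-integer programming, one is handed a feasible solution of a mixed-integer program (MIP) and must alter a target objective as little as possible so that this solution becomes optimal. The objectives that make it optimal are called *inverse-feasible*. A linear description of them turns the inverse problem, under the $L_1$ or $L_\infty$ norm, into a linear program (LP).

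Zhang and Liu [13] and Ahuja and Orlin [1] used LP duality to treat inverse LPs. For pure integer programs, Huang [5] gave a reduction to shortest paths, and Schaefer [9] gave a description based on superadditive duality. Wang [11] and Bodur, Chan and Zhu [3] developed cutting plane methods for the mixed-integer case. Chan, Mahmood and Zhu [4] survey the area.

Lamperski and Schaefer [6, Theorem 3] extended Schaefer's description to MIPs with nonnegative integer constraint matrices and a nonnegative right-hand side. Theirs is the only proof of this theorem that we know. It first decomposes the MIP value function, in four cases, into an integer part and a linear part. Given a point of their polyhedron, it then extends a function on a finite box to $\mathbb{R}^m$ by a construction from [9], and combines the extension with a minimum of linear functions. Finally, it verifies that the result is nondecreasing and superadditive and has the required directional derivatives, so that weak duality for the superadditive dual of the MIP applies.

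We show that all of these steps can be omitted. A feasible solution visits only one point of the box, so its value can be bounded by the variables attached to that point. This single inequality proves one inclusion, and it also supplies the only nontrivial equation needed for the other. The one result we cite in the proof is Farkas' lemma, a form of the LP duality that [6] also uses.

The ingredients are classical. The polyhedron is that of [6], as is the choice of integer programming values and LP multipliers to produce a point in it. Our bound on the integer variables is the usual weak duality argument for superadditive functions [8], confined to the box. Fixing the integer variables and dualizing the continuous ones goes back to Benders [2], and is used in inverse optimization by Zattoni Scroccaro, Atasoy and Mohajerin Esfahani [12]. Our contribution is the shorter argument.

Section 2 fixes the notation and states Farkas' lemma. Section 3 proves the theorem and reads off from the proof a reduced system with the same projection.

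## 2. Definitions and a Preliminary Result

We work in the setting of [6]. Let $A\in\mathbb{Z}_+^{m\times n}$, $G\in\mathbb{Z}_+^{m\times p}$ and $b\in\mathbb{R}_+^m$, and write

$$S(b)=\{(x,y)\in\mathbb{Z}_+^n\times\mathbb{R}_+^p : Ax+Gy\le b\},\qquad \hat B=\{\beta\in\mathbb{Z}^m : 0\le\beta\le b\}.$$

As in [6], the columns $a_1,\dots,a_n$ of $A$ are nonzero and belong to $\hat B$. Since $A$ is integral and $A,G\ge 0$, we have $Ax\in\hat B$ for every $(x,y)\in S(b)$.

The admissible objectives form a polyhedron $D=\{(c,h)\in\mathbb{R}_+^{n+p} : Hc+Mh\le r\}$. Fix $(x^0,y^0)\in S(b)$ and put $\beta^0=Ax^0$. The set of inverse-feasible objectives is

$$D^*=\{(c,h)\in D : c^Tx+h^Ty\le c^Tx^0+h^Ty^0 \text{ for all } (x,y)\in S(b)\}.$$

We use the affine form of Farkas' lemma [10, Corollary 7.1h], applied to the system $Gy\le d$, $y\ge0$. This system has the solution $y=0$ whenever $d\ge 0$.

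**Proposition 1 (Farkas).** *Let $d\in\mathbb{R}_+^m$, $h\in\mathbb{R}^p$ and $t\in\mathbb{R}$. If $h^Ty\le t$ for every $y\in\mathbb{R}_+^p$ with $Gy\le d$, then some $\pi\in\mathbb{R}_+^m$ satisfies $\pi^TG\ge h^T$ and $\pi^Td\le t$.*

## 3. Proving the Characterization of Inverse-Feasible Objectives

Attach to each $\beta\in\hat B$ a scalar variable $\phi(\beta)$ and a vector variable $\pi_{b-\beta}\in\mathbb{R}^m$. We abbreviate two linear expressions in the variables:

$$u(\beta)=\phi(\beta)+\pi_{b-\beta}^T(b-\beta),\qquad z^0=c^Tx^0+h^Ty^0 .$$

Let $P$ be the polyhedron of all $(\phi,c,h,\pi)$ satisfying the following constraints, which are (15a)–(15j) of [6] in the same order.

$$
\begin{aligned}
\phi(\beta_1)+\phi(\beta_2)&\le\phi(\beta_1+\beta_2) &&\text{for } \beta_1,\beta_2,\beta_1+\beta_2\in\hat B, &&\text{(1a)}\\
\phi(\beta_1)&\le\phi(\beta_2) &&\text{for } \beta_1\le\beta_2 \text{ in } \hat B, &&\text{(1b)}\\
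\phi(a_j)&\ge c_j &&\text{for } j=1,\dots,n, &&\text{(1c)}\\
\phi(0)&=0, && &&\text{(1d)}\\
\pi_{b-\beta}^TG&\ge h^T &&\text{for } \beta\in\hat B, &&\text{(1e)}\\
u(\beta^0)&=z^0, && &&\text{(1f)}\\
u(\beta)&\le u(\beta^0) &&\text{for } \beta\in\hat B, &&\text{(1g)}\\
\phi(\beta)&\ge0 &&\text{for } \beta\in\hat B, &&\text{(1h)}\\
\pi_{b-\beta}&\ge0 &&\text{for } \beta\in\hat B, &&\text{(1i)}\\
(c,h)&\in D. && &&\text{(1j)}
\end{aligned}
$$

Write $\operatorname{proj}_D$ for projection onto the coordinates $(c,h)$.

**Theorem 2 (Lamperski and Schaefer [6]).** *Under the assumptions of Section 2, $D^*=\operatorname{proj}_D(P)$.*

*Proof.* We first show that (1a), (1c)–(1e) and (1i) imply

$$c^Tx+h^Ty\le u(Ax)\qquad\text{for all }(x,y)\in S(b). \tag{2}$$

Build $\beta=Ax$ from $0$ by adding one column at a time, using $a_j$ exactly $x_j$ times. Every partial sum lies in $\hat B$. By (1a) and (1c), adding $a_j$ increases $\phi$ by at least $c_j$, so $c^Tx\le\phi(\beta)$ by (1d). By (1e) and (1i), $h^Ty\le\pi_{b-\beta}^TGy\le\pi_{b-\beta}^T(b-\beta)$. The sum of these two bounds is (2).

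$D^*\supseteq\operatorname{proj}_D(P)$: At a point of $P$, (2), (1g) and (1f) give $c^Tx+h^Ty\le u(Ax)\le z^0$ for every $(x,y)\in S(b)$. Hence $(c,h)\in D^*$.

$D^*\subseteq\operatorname{proj}_D(P)$: Let $(c,h)\in D^*$. For $\beta\in\hat B$, the set $X(\beta)=\{x\in\mathbb{Z}_+^n : Ax\le\beta\}$ contains $0$, and it is finite because the columns of $A$ are nonnegative and nonzero. Choose $x^\beta$ maximizing $c^Tx$ over $X(\beta)$, and set $\phi(\beta)=c^Tx^\beta$. With $e_j$ the $j$th unit vector, constraints (1a)–(1d) and (1h) follow, respectively, from

$$x^{\beta_1}+x^{\beta_2}\in X(\beta_1+\beta_2),\quad x^{\beta_1}\in X(\beta_2),\quad e_j\in X(a_j),\quad X(0)=\{0\},\quad 0\in X(\beta).$$

If $y\ge0$ and $Gy\le b-\beta$, then $(x^\beta,y)\in S(b)$, so $h^Ty\le z^0-\phi(\beta)$ because $(c,h)\in D^*$. For each $\beta\in\hat B$, Proposition 1 therefore provides $\pi_{b-\beta}$ satisfying (1e), (1i) and $u(\beta)\le z^0$. Now (2) applies, and at $(x^0,y^0)$ it reads $z^0\le u(\beta^0)$. Thus $u(\beta)\le z^0=u(\beta^0)$ for all $\beta\in\hat B$, which is (1f) and (1g). Hence $(\phi,c,h,\pi)\in P$. $\square$

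The proof does not use the signs of $c$ and $h$, the integrality of $G$, or the assumption in [6] that every $b_i$ is nonzero. The theorem therefore also holds for any polyhedron $D\subseteq\mathbb{R}^{n+p}$ and any $G\in\mathbb{R}_+^{m\times p}$.

The proof also shows that superadditivity is needed only for steps along columns of $A$. Let $Q$ be the polyhedron defined by (1d), (1e), (1i), (1j) and

$$
\begin{aligned}
\phi(\beta)+c_j&\le\phi(\beta+a_j) &&\text{for } j=1,\dots,n \text{ and } \beta,\beta+a_j\in\hat B, &&\text{(3a)}\\
u(\beta)&\le z^0 &&\text{for } \beta\in\hat B. &&\text{(3b)}
\end{aligned}
$$

**Corollary 3.** *Under the assumptions of Section 2, $D^*=\operatorname{proj}_D(Q)$.*

*Proof.* Constraints (1a) and (1c) imply (3a), and (1f) and (1g) imply (3b). So $P\subseteq Q$, and Theorem 2 gives $D^*\subseteq\operatorname{proj}_D(Q)$. The proof of (2) used (1a) and (1c) only through (3a), so (2) holds on $Q$. Together with (3b), it gives the reverse inclusion. $\square$

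Constraints (3a) are the node potential inequalities of a longest path problem on $\hat B$; compare the path reductions of Huang [5] for pure integer programs and of Lyu, Nosrat and Schaefer [7] for the Gomory corner relaxation. There are at most $n|\hat B|$ of them, whereas (1a) and (1b) are indexed by pairs of points of $\hat B$.

**Corollary 4.** *Under the assumptions of Section 2, if $n=0$, then $h\in D$ is inverse-feasible if and only if some $\pi\in\mathbb{R}_+^m$ satisfies $\pi^TG\ge h^T$ and $\pi^Tb=h^Ty^0$.*

*Proof.* Here $\beta^0=0$. If $h\in D^*$, then (1d)–(1f) and (1i) show that $\pi=\pi_b$ works. Conversely, given such a $\pi$, taking $\phi=0$ and every $\pi_{b-\beta}=\pi$ yields a point of $P$. $\square$

Corollary 4 is the familiar optimality condition of LP duality. Any proof of Theorem 2 must therefore use or reprove LP duality for these data, and Proposition 1 is our only appeal to it.

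Finally, take a target $(c^0,h^0)$ and weights $v\in\mathbb{R}_+^{n+p}$. By Theorem 2, the inverse problem under the weighted $L_1$ norm is the LP

$$\min\left\{v^Ts : -s\le(c,h)-(c^0,h^0)\le s,\ (\phi,c,h,\pi)\in P\right\}.$$

By Corollary 3, $Q$ may replace $P$. In either case the LP has variables for each of the $\prod_{i=1}^m(\lfloor b_i\rfloor+1)$ points of $\hat B$, so its size remains exponential in general.
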